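# θ-Monotone Operators with Positive θ on Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta(x,y)=\|x-y\|^{\gamma-1}$ with $1\le\gamma<2$. The domain of a θ-monotone operator contains no line segment. We determine when it can be a curve or a surface. For $1\le k<n$ and $0<a<1$, some $k$-dimensional cell of class $C^{1,a}$ in $\mathbb R^n$ is such a domain if and only if $\gamma>1+\frac{k+a(n-k)}{n}$. With no smoothness required, a domain of topological dimension at least $k$ exists if and only if $\gamma>1+\frac kn$. In infinite-dimensional Banach spaces the critical exponent for $C^{1,a}$ cells is $1+a$.

2020 *Mathematics Subject Classification.* Primary 47H05; Secondary 26B25, 28A78

*Keywords.* θ-monotone operator, convex function, Hausdorff measure, topological dimension

## 1. Introduction

László [11] introduced θ-monotone operators through the inequality
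$$\langle x^*-y^*,x-y\rangle\ge\theta(x,y)\|x-y\|.$$
A negative θ weakens monotonicity and a positive θ strengthens it. Following [4, Remark 2.2], Alimohammady, Alizadeh, Jahangir, Ramazannejad and Roohi observed in [3, Remark 2.5] that θ cannot have a positive lower bound on a line segment in the domain. For this reason they assume $\theta\le0$ in the rest of their paper. Their argument subdivides the segment. It applies equally to $\theta_\gamma(x,y)=\|x-y\|^{\gamma-1}$ for $1\le\gamma<2$, while $\gamma=2$ is strong monotonicity.

Does this obstruction come from the segment being connected, smooth, or straight? We answer this question. Let $1\le k<n$, $0<a<1$ and $1\le\gamma<2$. We show that some $k$-dimensional $C^{1,a}$ cell in $\mathbb R^n$ is the domain of a $\theta_\gamma$-monotone operator exactly when
$$\gamma>1+\frac{k+a(n-k)}{n}.\tag{1}$$
The operator can be chosen as the restriction of the gradient of a $C^1$ convex function. With $a=0$, condition (1) tells exactly when a domain can have topological dimension at least $k$. Thus, in the plane, a connected domain with more than one point exists precisely for $\gamma>3/2$. For $n\ge2$, the obstruction of [3] holds on $C^{1,1}$ arcs for every $\gamma<2$, but it fails in each class $C^{1,a}$ with $a<1$ when $\gamma$ is close to 2.

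We have not found this question in the literature. The closest results are the following. The almost everywhere differentiability of monotone operators (see [2]) implies that these domains are Lebesgue null. Iwaniec, Kovalev and Onninen [9] proved that δ-monotone maps, which satisfy $\langle f(x)-f(y),x-y\rangle\ge\delta|f(x)-f(y)||x-y|$, send $C^1$ arcs to locally rectifiable arcs. Examples like ours therefore cannot exist in that class.

There is also a connection with Sard's theorem, since for $1<\gamma<2$ the inverse of a $\theta_\gamma$-monotone operator is Hölder of order $1/(\gamma-1)>1$. For $a=0$, the necessity of (1) is a Sard-type statement, essentially due to Bates [7]. We adapt his density argument to $a>0$. The sharpness of Sard's theorem is shown by Whitney's example [13] and its vector-valued versions [1]. Those examples map a critical set onto an interval or a flat cube, which is exactly what monotonicity forbids here. Our construction instead uses successive corrugations, an idea that goes back to Nash [12] and Kuiper [10].

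Section 2 fixes the notation. Section 3 proves that (1) is necessary, and Section 4 constructs the examples. Section 5 combines the two into the main theorems. Section 6 treats infinite-dimensional Banach spaces.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. The domain and graph of $T:X\multimap X^*$ are written $D(T)$ and $\operatorname{gr}(T)$. In $\mathbb R^n$, the symbol $|\cdot|$ denotes both the Euclidean norm of a vector and the Lebesgue measure of a set. We write $\mathcal H^k$ for the $k$-dimensional Hausdorff outer measure and $\dim$ for topological dimension. The positive constants $c,C$ may change from line to line.

**Definition 2.1.** For $\gamma\ge1$, put $\theta_\gamma(x,y):=\|x-y\|^{\gamma-1}$, with $\theta_1\equiv1$. An operator $T:X\multimap X^*$ is *$\theta_\gamma$-monotone* if
$$\langle x^*-y^*,x-y\rangle\ge\|x-y\|^\gamma\qquad\forall (x,x^*),(y,y^*)\in\operatorname{gr}(T).\tag{2}$$

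**Remark 2.2.** (i) A positive factor on the right of (2) can be removed by rescaling $T$. Hence the class of possible domains is unchanged by an equivalent renorming.

(ii) On a bounded part of the domain, (2) implies the same inequality with any larger exponent, up to a positive factor.

**Definition 2.3.** Let $0<a\le1$. A *$C^{1,a}$ $k$-cell* in $X$ is the image of a map $x:[0,1]^k\to X$ whose derivative is Hölder continuous of order $a$ and which satisfies $\|x(t)-x(t')\|\ge c|t-t'|$ for some $c>0$.

We use two known theorems.

**Theorem 2.4.** (Szpilrajn) [8, Chapter VII] *If $A\subseteq\mathbb R^n$ and $\mathcal H^k(A)=0$ for an integer $k\ge1$, then $\dim A\le k-1$.*

**Theorem 2.5.** (Azagra–Mudarra) [6] *Let $M\subset\mathbb R^n$ be compact, let $f:M\to\mathbb R$, and let $V:M\to\mathbb R^n$ be continuous. Suppose that $f(y)\ge f(x)+\langle V(x),y-x\rangle$ for all $x,y\in M$, and that equality implies $V(x)=V(y)$. Then some convex $\varphi\in C^1(\mathbb R^n)$ satisfies $\varphi=f$ and $\nabla\varphi=V$ on $M$.*

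## 3. θ-monotonicity and null sets

The following notion lets us treat smooth cells and arbitrary sets together.

**Definition 3.1.** Let $1\le k<n$ and $0\le a<1$. A set $M\subseteq\mathbb R^n$ is *$(k,a)$-flat* if there are $A>0$ and orthogonal projections $\pi_x$ of rank $k$, for $x\in M$, such that for all distinct $x,y\in M$,
$$|(I-\pi_x)(y-x)|\le A|y-x|^{1+a},\qquad\|\pi_x-\pi_y\|\le A|y-x|^a.\tag{3}$$

The whole space is $(k,0)$-flat, with a constant projection. For $a>0$, a $C^{1,a}$ $k$-cell is $(k,a)$-flat, with $\pi_x$ the projection onto the tangent space. Indeed, the first inequality follows from Taylor's formula. The second holds because the derivative of the parametrization is Hölder continuous and uniformly injective.

**Theorem 3.2.** *Let $1\le k<n$ and $0\le a<1$, and put $\alpha:=\frac{k+a(n-k)}n$. Suppose that $M\subseteq\mathbb R^n$ is closed and $(k,a)$-flat, and that $T$ is $\theta_\gamma$-monotone with $1\le\gamma\le1+\alpha$. Then $\mathcal H^k(D(T)\cap M)=0$.*

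*Proof.* Note that $a<\alpha<1$. The set $\operatorname{gr}(T)\cap(M\times\mathbb R^n)$ is a countable union of bounded sets. Let $Z\subseteq M\times\mathbb R^n$ be the closure of one of them. By Remark 2.2(ii),
$$c|x-y|^{1+\alpha}\le\langle u-v,x-y\rangle\qquad\forall(x,u),(y,v)\in Z.\tag{4}$$
Hence $Z=\{(G(u),u):u\in E\}$ for a compact set $E$ and a map $G:E\to M$. It suffices to prove $\mathcal H^k(G(E))=0$.

For $u\in E$ and $r>0$ define
$$Q(u,r):=\{w\in\mathbb R^n:\ |\pi_{G(u)}(w-u)|\le r^\alpha,\ |w-u|\le r^{\alpha-a}\}.$$
This set is convex and symmetric about $u$. For $r\le1$,
$$|Q(u,r)|\ge c\,r^{k\alpha+(n-k)(\alpha-a)}=c\,r^k.\tag{5}$$

*Step 1. There is $C_0\ge1$ such that, for $u,v\in E$ and $r>0$,*
$$Q(u,r)\cap Q(v,r)\ne\emptyset\ \Longrightarrow\ |G(u)-G(v)|\le C_0r\ \text{ and }\ v\in Q(u,C_0r).\tag{6}$$

Take $w$ in the intersection, and put $x=G(u)$, $y=G(v)$, $s=|x-y|$. By (3), both $|\langle w-u,x-y\rangle|$ and $|\langle w-v,x-y\rangle|$ are at most $r^\alpha s+Ar^{\alpha-a}s^{1+a}$. If $s>0$, then (4) gives
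$$c(s/r)^\alpha\le2+2A(s/r)^a.$$
Since $\alpha>a$, we get $s\le Cr$. Moreover, $|v-u|\le2r^{\alpha-a}$ and
$$|\pi_x(v-u)|\le|\pi_x(w-u)|+|\pi_y(v-w)|+\|\pi_x-\pi_y\|\,|v-w|\le Cr^\alpha.$$
This proves (6).

Now fix an integer $J\ge2$ and $r\in(0,1]$. Call $u\in E$ *good* if $|Q(u,r)\setminus E|<J^{-n}|Q(u,r)|$, and *bad* otherwise. The constants below depend on neither $J$ nor $r$.

*Step 2. If $u$ is good and $v\in E\cap Q(u,r)$, then*
$$|G(v)-G(u)|\le CJ^{1-1/\alpha}r.\tag{7}$$

Put $Q_0=Q(u,r)-u$. For $1\le p\le J-1$, the set $u+\frac pJ(v-u)+\frac1JQ_0$ lies in $Q(u,r)$ and has measure $J^{-n}|Q(u,r)|$. It therefore contains a point $u_p\in E$. Set $u_0=u$ and $u_J=v$. Then $u_{p+1}-u_p\in\frac3JQ_0$.

By (6) and (3), $\|\pi_{G(u_p)}-\pi_{G(u)}\|\le Cr^a$. Consequently,
$$|\pi_{G(u_p)}(u_{p+1}-u_p)|\le\frac{Cr^\alpha}J,\qquad|u_{p+1}-u_p|\le\frac{3r^{\alpha-a}}J.$$
As $J^{-1}\le J^{-(\alpha-a)/\alpha}$, it follows that $u_{p+1}\in Q(u_p,CJ^{-1/\alpha}r)$. By (6), $|G(u_{p+1})-G(u_p)|\le CJ^{-1/\alpha}r$. Summing over $p$ gives (7).

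*Step 3. Covering $G(E)$.* Let $E_r=\{w:\operatorname{dist}(w,E)\le r^{\alpha-a}\}$. Since $E$ is compact, $|E_r\setminus E|\to0$ as $r\to0$.

Choose a maximal disjoint family of sets $Q(u,r)$ with bad centers. By (5), it has at most $CJ^nr^{-k}|E_r\setminus E|$ members. By maximality and (6), the image under $G$ of the bad points is covered by that many balls of radius $C_0r$.

Next choose a maximal disjoint family of sets $Q(u,r/C_0)$ with good centers. These lie in $E_1$, so there are at most $Cr^{-k}$ of them. By (6), every good point belongs to $Q(u,r)$ for one of the chosen centers $u$. By (7), the image of the good points is covered by at most $Cr^{-k}$ balls of radius $CJ^{1-1/\alpha}r$.

The sum of the $k$-th powers of all these radii is at most
$$CJ^n|E_r\setminus E|+CJ^{k(1-1/\alpha)}.$$
Letting $r\to0$ gives $\mathcal H^k(G(E))\le CJ^{k(1-1/\alpha)}$. Since $\alpha<1$, the right side tends to zero as $J\to\infty$. □

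**Corollary 3.3.** *Let $1\le k<n$ and $1\le\gamma<2$. The domain of a $\theta_\gamma$-monotone operator in $\mathbb R^n$ meets every $C^{1,1}$ $k$-cell in an $\mathcal H^k$-null set.*

*Proof.* Apply Theorem 3.2 with $a$ close to 1. □

## 4. θ-monotone gradients on smooth cells

Our cell will be the graph of a sum of rounded zigzags. Each zigzag improves the monotonicity inequality at its own scale, except near its turning points. A periodic correction supplies the improvement there, and the preceding scale absorbs the cost of that correction. We begin with the estimates in one variable.

Let $Y\ge1$ be a parameter to be chosen later, and put $N:=2^{11}Y$. Let $\chi$ equal $N$ on $\mathbb Z+[-\frac1{2N},\frac1{2N}]$ and zero elsewhere. Define $\Lambda,P\in C^{1,1}(\mathbb R)$ by requiring that they vanish at $0$ together with their first derivatives, and that
$$\Lambda''=2(-1)^p\chi\ \text{ on }(p-\tfrac12,p+\tfrac12)\quad(p\in\mathbb Z),\qquad P''=\chi-1.$$
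Both functions are periodic, and
$$0\le\Lambda\le1,\qquad|\Lambda'|\le1,\qquad|P'|\le\tfrac12.$$
Also, $|\Lambda'|=1$ wherever $\chi=0$. For $\rho>0$ set
$$\Lambda_\rho(u):=\rho\Lambda(u/\rho),\qquad P_\rho(u):=\rho^2P(u/\rho).$$
For $f\in C^{1,1}(\mathbb R)$ write
$$B_f(u,v):=f(v)-f(u)-f'(u)(v-u)=\int_{[u,v]}f''(y)|v-y|\,dy,$$
where $[u,v]$ is the unoriented segment between $u$ and $v$. Finally, put
$$W_\rho(u,v):=\int_{[u,v]}\chi(y/\rho)|v-y|\,dy.$$
In the next two lemmas we omit the arguments $(u,v)$, and write $s=|v-u|$ and $\Delta f=f(v)-f(u)$.

**Lemma 4.1.** *For all $\rho>0$ and $u,v\in\mathbb R$:*

(i) *$B_{P_\rho}=W_\rho-s^2/2$ and $|B_{P_\rho}|\le\rho s$;*

(ii) *$\rho|B_{\Lambda_\rho}|\le2\min\{W_\rho,\rho s\}$;*

(iii) *either $|\Delta\Lambda_\rho|\ge s/2$, or $W_\rho\ge2^{-8}Ns\min\{s,\rho/N\}$.*

*Proof.* Parts (i) and (ii) follow from the formulas for the second derivatives and the bounds on the first derivatives.

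For (iii), let $I$ be the segment of length $3s/4$ concentric with $[u,v]$. If $\chi(\cdot/\rho)$ vanishes on $I$, then $\Lambda_\rho'$ is constantly $1$ or constantly $-1$ there. Thus $|\Delta\Lambda_\rho|\ge 3s/4-s/4$.

Otherwise some $y_0\in I$ lies in an interval of length $\rho/N$ on which $\chi(\cdot/\rho)=N$. This interval meets $[y_0-s/16,y_0+s/16]\subset[u,v]$ in a set of length at least $\min\{\rho/N,s/16\}$. On that set $|v-y|\ge s/16$, which gives the second alternative. □

**Lemma 4.2.** *Let $r_0=1$ and $0<r_{l+1}\le r_l/N$ for $l\ge0$. For $l\ge1$ put*
$$A_l:=\tfrac18Y^l(\Delta\Lambda_{r_l})^2+2^{-7}Y^{l-1}B_{P_{r_l}}-2^{-9}Y^{l-1}r_l|B_{\Lambda_{r_l}}|.$$
*If $L\ge0$ and $r_{L+1}<s\le r_L$, then*
$$\frac{s^2}2+\sum_{l\ge1}A_l\ge2^{-6}Y^Lr_{L+1}s.$$

*Proof.* The series converges absolutely because $Y^lr_l\le2^{-11l}$. Set $g_0=s^2/2$ and, for $l\ge1$,
$$g_l=\tfrac18Y^l(\Delta\Lambda_{r_l})^2+2^{-8}Y^{l-1}W_{r_l}.$$
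By Lemma 4.1(iii) and $N=2^{11}Y$,
$$g_l\ge2^{-5}Y^ls\min\{s,r_{l+1}\}\qquad(l\ge0).\tag{8}$$
Parts (i) and (ii) of that lemma give two lower bounds for $A_l$:
$$A_l\ge g_l-2^{-8}Y^{l-1}s^2,\qquad A_l\ge-3\cdot2^{-8}Y^{l-1}r_ls.\tag{9}$$

For $1\le l\le L$ we have $s\le r_l$, so (8) yields $g_{l-1}\ge2^{-8}Y^{l-1}s^2$. The first bound in (9) therefore gives
$$\frac{s^2}2+\sum_{l=1}^LA_l\ge g_L\ge2^{-5}Y^Lr_{L+1}s.$$
The second bound gives
$$\sum_{l>L}A_l\ge-\frac{3\cdot2^{-8}}{1-2^{-11}}Y^Lr_{L+1}s\ge-2^{-6}Y^Lr_{L+1}s.$$
Adding these inequalities proves the lemma. □

**Theorem 4.3.** *Let $1\le k<n$, $0<a<1$ and $1+\frac{k+a(n-k)}n<\gamma<2$. There are a map $H:[0,1]^k\to\mathbb R^{n-k}$ of class $C^{1,a}$ and a convex function $\varphi\in C^1(\mathbb R^n)$ such that*
$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+|y-x|^\gamma\tag{10}$$
*for all $x,y$ in the graph $M$ of $H$. In particular, $\nabla\varphi|_M$ is $\theta_\gamma$-monotone.*

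*Proof.* Put $d=n-k$ and $\tau=\frac{n(2-\gamma)}{d(1-a)}$. The assumption on $\gamma$ says that $0<\tau<1$. Fix $Y$ so large that
$$Y\ge(2^{11}Y)^\tau=N^\tau.\tag{11}$$

*Step 1. The scales.* We use indices $m=(q,i,j)$ of integers with $q\ge0$, $1\le i\le d$ and $1\le j\le k$. The zigzag with index $m$ will depend on $t_j$ and contribute to the component $H_i$. Define
$$l(m)=qd+i,\qquad\rho_m=N^{-\frac{qn+i+j}{1-a}},\qquad K_m=Y^{l(m)}\rho_m^{-2a},\qquad b_m=2Y^{l(m)}\rho_m^{1-a}.$$

For fixed $i$, order the indices lexicographically by $(q,j)$. We write $m'\prec m$ only for indices with the same $i$, and denote the successor of $m$ by $m^+$. In passing from $m$ to $m^+$, the pair $(l(m),\,qn+i+j)$ increases by $(0,1)$ or by $(d,d+1)$. Hence
$$\rho_{m^+}\le\rho_m/N,\qquad K_{m^+}\ge K_m,\qquad b_{m^+}\le b_m/N.\tag{12}$$

For fixed $j$, the map $m\mapsto l(m)$ is a bijection onto $\{1,2,\dots\}$. Put $r^j_{l(m)}=\rho_m$ and $r_0^j=1$. The exponent $qn+i+j$ equals $1+j$ when $l=1$, and it increases by $1$ or $k+1$ when $l$ increases by one. It is also at most $ln/d+k$. Therefore, for all $l\ge0$,
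$$c\,r_l^j\le r_{l+1}^j\le r_l^j/N,\qquad Y^l\ge N^{l\tau}\ge c\,(r_l^j)^{\gamma-2}.\tag{13}$$
Here we used (11), and $c$ does not depend on $l$ or $j$.

*Step 2. The cell.* For $t\in[0,1]^k$ and $m=(q,i,j)$, set
$$h_m(t)=\rho_m^a\Lambda_{\rho_m}(t_j),\qquad H_i=\sum_{q,j}h_{(q,i,j)},\qquad x(t)=(t,H(t)).$$
We have $|\nabla h_m|\le\rho_m^a$ and
$$|\nabla h_m(t)-\nabla h_m(t')|\le\min\{2\rho_m^a,\ 2N\rho_m^{a-1}|t-t'|\}.$$
Use the first bound when $\rho_m\le|t-t'|$ and the second otherwise. By (12), the sum over $m$ is at most $C|t-t'|^a$. Thus $H$ is of class $C^{1,a}$.

*Step 3. The operator.* For $m=(q,i,j)$, split $H_i=U_m+R_m$, where
$$U_m=\sum_{m'\prec m}h_{m'},\qquad R_m=\sum_{m'\succeq m}h_{m'}.$$
By (12), $0\le R_m\le2\rho_m^{1+a}$, so
$$0\le K_mR_m\le b_m.\tag{14}$$
With $e_j\in\mathbb R^k$ and $e_i\in\mathbb R^d$ denoting coordinate vectors, define
$$F(t)=\frac{|t|^2}2+\sum_m\Big[\frac{K_m}2R_m(t)^2+2^{-7}Y^{l(m)-1}P_{\rho_m}(t_j)\Big],$$
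$$V(t)=(t,0)+\sum_m\Big[K_mR_m(t)\big(-\nabla U_m(t),e_i\big)+2^{-7}Y^{l(m)-1}P'_{\rho_m}(t_j)(e_j,0)\Big].$$
The gradients $\nabla U_m$ are uniformly bounded, $\sum_m b_m<\infty$, and $Y^{l(m)}\rho_m\le b_m$. Hence both series converge absolutely and uniformly, and $F$ and $V$ are continuous.

*Step 4. The inequality.* Fix $t,t'\in[0,1]^k$, and let $\Delta$ denote the increment from $t$ to $t'$. In a term with index $m=(q,i,j)$, the quantities $\Delta\Lambda_{\rho_m}$, $B_{\Lambda_{\rho_m}}$ and $B_{P_{\rho_m}}$ are evaluated at $(u,v)=(t_j,t'_j)$. Put
$$\mathcal B:=F(t')-F(t)-\langle V(t),x(t')-x(t)\rangle.$$
Since
$$\big\langle(-\nabla U_m(t),e_i),\Delta x\big\rangle=\Delta R_m+\sum_{m'\prec m}\rho_{m'}^aB_{\Lambda_{\rho_{m'}}},$$
we have the identity
$$\mathcal B=\frac{|\Delta t|^2}2+\sum_m\frac{K_m}2(\Delta R_m)^2+\sum_m2^{-7}Y^{l(m)-1}B_{P_{\rho_m}}-\sum_mK_mR_m(t)\sum_{m'\prec m}\rho_{m'}^aB_{\Lambda_{\rho_{m'}}}.\tag{15}$$

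Because $h_m=R_m-R_{m^+}$ and $K_m\le K_{m^+}$,
$$Y^{l(m)}(\Delta\Lambda_{\rho_m})^2=K_m(\Delta h_m)^2\le2K_m(\Delta R_m)^2+2K_{m^+}(\Delta R_{m^+})^2.$$
So the first sum in (15) is at least $\frac18\sum_mY^{l(m)}(\Delta\Lambda_{\rho_m})^2$.

In the last sum, use (14) and interchange the order of summation. By (12), $\sum_{m\succ m'}b_m\le2b_{m'}/N$. The absolute value of that sum is therefore at most
$$\sum_m\frac{2b_m}N\rho_m^a|B_{\Lambda_{\rho_m}}|=\sum_m2^{-9}Y^{l(m)-1}\rho_m|B_{\Lambda_{\rho_m}}|.$$

Each remaining term involves only one coordinate. Writing $s_j=|t'_j-t_j|$, we obtain
$$\mathcal B\ge\sum_{j=1}^k\Big(\frac{s_j^2}2+\sum_{l\ge1}A_l^j\Big),$$
where $A_l^j$ is the quantity of Lemma 4.2 for the scales $(r_l^j)_l$ and the pair $(t_j,t'_j)$.

If $s_j=0$, the $j$-th summand vanishes. Otherwise choose $L$ with $r^j_{L+1}<s_j\le r^j_L$. By Lemma 4.2 and (13), the $j$-th summand is at least
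$$2^{-6}Y^Lr^j_{L+1}s_j\ge c\,(r^j_L)^{\gamma-1}s_j\ge c\,s_j^\gamma.$$
As $x$ is Lipschitz, there is $c_0>0$ such that $\mathcal B\ge c_0|x(t')-x(t)|^\gamma$ for all $t,t'$.

Regard $F/c_0$ and $V/c_0$ as functions on $M$. They satisfy the hypotheses of Theorem 2.5, since equality can occur only for $t=t'$. The resulting function $\varphi$ satisfies (10). Adding (10) to the same inequality with $x$ and $y$ interchanged gives (2). □

## 5. Critical exponents

We can now state the main results.

**Theorem 5.1.** *Let $1\le k<n$, $0<a<1$ and $1\le\gamma<2$. The following are equivalent:*

(i) *$\gamma>1+\frac{k+a(n-k)}n$.*

(ii) *Some $C^{1,a}$ $k$-cell in $\mathbb R^n$ is the domain of a $\theta_\gamma$-monotone operator.*

(iii) *There are a $\theta_\gamma$-monotone operator $T$ in $\mathbb R^n$ and a $C^{1,a}$ $k$-cell $M$ with $\mathcal H^k(D(T)\cap M)>0$.*

*The operator in* (ii) *can be taken to be the restriction of the gradient of a convex $C^1$ function.*

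*Proof.* Theorem 4.3 gives (i)⇒(ii) and the last assertion. A $k$-cell has positive $\mathcal H^k$-measure, so (ii)⇒(iii). Theorem 3.2 gives (iii)⇒(i). □

**Theorem 5.2.** *Let $1\le k<n$ and $1\le\gamma<2$. There is a $\theta_\gamma$-monotone operator $T$ in $\mathbb R^n$ with $\dim D(T)\ge k$ if and only if $\gamma>1+k/n$. The same holds for maximal $\theta_\gamma$-monotone operators.*

*Proof.* If $\gamma>1+k/n$, apply Theorem 5.1 with a small $a>0$. A maximal extension exists by Zorn's lemma, and its domain still contains the cell.

If $\gamma\le1+k/n$, Theorem 3.2 with $a=0$ and $M=\mathbb R^n$ gives $\mathcal H^k(D(T))=0$. By Theorem 2.4, $\dim D(T)\le k-1$. □

**Corollary 5.3.** *Let $n\ge2$ and $1\le\gamma<2$. Every $\theta_\gamma$-monotone operator in $\mathbb R^n$ has a totally disconnected domain if and only if $\gamma\le1+1/n$.*

*Proof.* If $\gamma\le1+1/n$, every domain has dimension at most zero by Theorem 5.2, and is therefore totally disconnected. Otherwise Theorem 5.1, with $k=1$ and a small $a$, provides a domain that is an arc. □

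## 6. Positive θ in infinite dimensions

Recall that $X$ is an *Asplund space* if each of its separable subspaces has a separable dual. Every reflexive space is Asplund.

**Theorem 6.1.** *Let $X$ be an infinite-dimensional Banach space, and let $k\ge1$, $0<a<1$ and $1\le\gamma<2$.*

(i) *If $\gamma>1+a$, then some $C^{1,a}$ $k$-cell in $X$ is the domain of a $\theta_\gamma$-monotone operator.*

(ii) *If $\gamma<1+a$, or if $\gamma=1+a$ and $X$ is Asplund, then the domain of a $\theta_\gamma$-monotone operator contains no $C^{1,a}$ $k$-cell.*

*Proof.* (i): The right side of (1) equals $1+a+k(1-a)/n$, so (1) holds for large $n$. Apply Theorem 5.1 and Remark 2.2(i) in an $n$-dimensional subspace. Then extend the values of the operator to $X$ by the Hahn–Banach theorem.

(ii): Suppose that $D(T)$ contains such a cell, and let $x:[0,1]\to X$ parametrize one of its edges. Choose $u(t)\in T(x(t))$. After restricting these functionals to the closed linear span of the edge, we may assume that $X$ is separable.

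Cover $X^*$ by countably many balls. If $X$ is Asplund, their radii can all equal any prescribed positive number. By Baire's theorem, one of these balls, say with center $w$ and radius $\eta$, contains $u(t)$ for a dense set of $t$ in an interval of length $\ell>0$.

For points $t_0<\dots<t_J$ in this dense set, put $x_p=x(t_p)$ and $v_p=u(t_p)-w$. By (2) and summation by parts,
$$\begin{aligned}\sum_{p=0}^{J-1}\|x_{p+1}-x_p\|^\gamma&\le\sum_{p=0}^{J-1}\langle v_{p+1}-v_p,x_{p+1}-x_p\rangle\\&\le\eta\Big(\|x_1-x_0\|+\|x_J-x_{J-1}\|+\sum_{p=1}^{J-1}\|x_{p+1}-2x_p+x_{p-1}\|\Big).\end{aligned}$$
The first and last expressions are continuous in the $t_p$. The inequality between them therefore holds for equally spaced points with step $h=\ell/J$. This gives $cJh^\gamma\le C\eta(h+Jh^{1+a})$, where $c$ and $C$ depend only on $x$ and $\gamma$. Equivalently,
$$c\,h^{\gamma-1-a}\le C\eta\,(1+h^{1-a}/\ell).$$
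Let $h\to0$. If $\gamma<1+a$, we reach a contradiction. If $\gamma=1+a$, we get $c\le C\eta$. In the Asplund case this is again a contradiction, since $\eta$ can be prescribed. □

The Asplund assumption cannot be dropped. The following example uses a lacunary sum of circles, in the spirit of Assouad's embeddings [5].

**Example 6.2.** Let $0<a<1$ and $e(t)=(\cos t,\sin t)$. For $t\in[0,1]$ define
$$x(t)=\big(t,(2^{-l(1+a)}e(2^lt))_{l\ge1}\big)\in\ell_1,\qquad u(t)=\big(0,(e(2^lt))_{l\ge1}\big)\in\ell_\infty.$$
The estimate used in Step 2 of Theorem 4.3 shows that $x$ is of class $C^{1,a}$. Its first coordinate shows that it parametrizes a 1-cell. For $s=|t-t'|>0$,
$$\langle u(t)-u(t'),x(t)-x(t')\rangle=4\sum_{l\ge1}2^{-l(1+a)}\sin^2(2^{l-1}s)\ge c\,s^{1+a},$$
as one sees by keeping the term with $\frac12<2^{l-1}s\le1$. Since $x$ is Lipschitz, a positive multiple of the operator $x(t)\mapsto u(t)$ is $\theta_{1+a}$-monotone. Thus the critical exponent is attained in $\ell_1$.
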